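# Riemannian Conjugate Gradient Methods with Inverse Retraction for Nonsmooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhu and Sato proved that the Fletcher–Reeves and Dai–Yuan methods with inverse retraction satisfy $\liminf_k\|\nabla f(x_k)\|=0$. They assume a smooth objective, a bound on its pullback Hessians, and a bound on the gap between inverse and differentiated retraction. We show that differentiability is unnecessary. For every locally Lipschitz objective and every pair of retractions, the same methods have a Clarke stationary accumulation point whenever the iterates stay in a compact set. The step lengths required by Zhu and Sato can fail to exist, so we extend the theorem to step lengths that always exist. With an optional damping factor, every accumulation point is stationary, and a $(\delta,\varepsilon)$-Goldstein stationary point is reached in $O(\delta^{-1}\varepsilon^{-3})$ iterations for $\delta\le\varepsilon$. Without damping, we obtain a polynomial rate for nonsmooth geodesically convex functions on Hadamard manifolds.

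**Keywords:** Riemannian optimization, conjugate gradient method, inverse retraction, nonsmooth optimization, Clarke subdifferential, global convergence

## 1 Introduction

We consider the problem

$$\min\ f(x)\ \text{ s.t. }\ x\in\mathcal M, \tag{1}$$

where $\mathcal M$ is a Riemannian manifold and $f$ is locally Lipschitz. This class contains the smooth problems of [1] as well as sparse and robust models with orthogonality constraints; see [11, 21].

For smooth $f$, the conjugate gradient (CG) methods of Fletcher–Reeves (FR) [10] and Dai–Yuan (DY) [8] were analyzed on manifolds in [20, 22, 24]. Zhu and Sato [29] replaced the vector transport in these methods by an inverse retraction. Their main results [29, Theorems 4 and 5] give $\liminf_k\|\nabla f(x_k)\|=0$ under modified Wolfe conditions. They assume that $f$ is smooth and bounded below, that gradients and pullback Hessians are bounded along the run, and that the inverse retraction stays close to the differentiated retraction. They verify the last assumption when all iterates lie in one totally retractive neighborhood. Sato's general framework [23] keeps this assumption and a Lipschitz-type condition on the derivative. These proofs rest on Zoutendijk's theorem, as do recent Euclidean analyses such as [17]. That theorem is unavailable for nonsmooth functions, because Wolfe steps across a kink can be arbitrarily short.

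Work on less regular objectives has changed the search direction. Modified formulae have been proposed for non-Lipschitz gradients [15] and for nonsmooth convex functions (see [12] and its references). Bethke, Griewank, and Walther [3] developed Wolfe's conjugate subgradient method [26] for semismooth functions, and showed that its limit, if it exists, is Clarke stationary. A Riemannian method of this kind is studied in [25], and the methods of [11] approximate a Goldstein subdifferential in an inner loop. We know of no convergence theorem for the FR or DY formula itself on general locally Lipschitz functions, even in Euclidean space.

This paper makes three contributions. First, we prove such a theorem for the algorithm of [29] (Theorem 1). For iterates in a compact set, it needs no differentiability, semismoothness, convexity, restarts, or relation between the two retractions. It also shows that the weighted fraction of iterations spent away from the stationary set tends to zero. Second, we show that the line search of [29] can be infeasible for a linear function on the sphere. An additional scaling factor repairs this, and Theorem 1 covers the repaired method, which is always well defined. Third, we strengthen the conclusion. With a damping term in the scaling factor, all accumulation points are stationary (Theorem 2) and the iteration complexity is polynomial (Theorem 3). For convex functions, a polynomial rate holds without damping (Theorem 4).

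Section 2 fixes notation, and Section 3 describes the algorithm. Sections 4 and 5 treat global convergence and rates. Section 6 discusses implementation, and Section 7 concludes.

## 2 Notation and preliminaries

### 2.1 Notation

The manifold $\mathcal M$ is smooth, connected, and finite-dimensional. We omit base points from $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. If $\operatorname{dist}(x,y)$ is less than the injectivity radius at $x$, then $P^{y\leftarrow x}$ is parallel transport along the minimizing geodesic and $P^{x\leftarrow y}$ is its inverse. The convex hull of $S$ is $\operatorname{con}(S)$.

### 2.2 Preliminaries

A retraction [1] is a smooth map $R:T\mathcal M\to\mathcal M$ with $R_x(0_x)=x$ and $\mathrm DR_x(0_x)=\mathrm{id}$. By the inverse function theorem, the local inverse $(y,x)\mapsto R_y^{-1}(x)$ is defined and smooth near the diagonal of $\mathcal M\times\mathcal M$.

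Let $f$ be locally Lipschitz. Its Clarke subdifferential $\partial f(x)\subset T_x\mathcal M$ is the convex hull of all limits of gradients $\nabla f(y_j)$, taken at points of differentiability $y_j\to x$. We use the following facts, which follow from [6, Chapter 2] in charts; see also [11].

- The set $\partial f(x)$ is nonempty, convex, and compact. It equals $\{\nabla f(x)\}$ if $f$ is $C^1$.
- The map $\partial f$ is locally bounded and has closed graph.
- For a smooth curve $c$,
$$\partial(f\circ c)(\alpha)\subset\{\langle g,\dot c(\alpha)\rangle: g\in\partial f(c(\alpha))\}. \tag{2}$$
- If $\psi:\mathbb R\to\mathbb R$ is locally Lipschitz, then $0\in\partial\psi(\alpha)$ at local minimizers, and $\max\partial\psi(\alpha)$ is at least the upper right derivative of $\psi$ at $\alpha$.

**Definition 1** [11, 21] *A point $x$ is stationary if $0\in\partial f(x)$. The closed set of stationary points is denoted by $\mathcal S$. For $\delta>0$ less than the injectivity radius at $x$, the Goldstein subdifferential is*

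$$\partial_\delta f(x)=\operatorname{con}\{P^{x\leftarrow y}g:\ \operatorname{dist}(x,y)\le\delta,\ g\in\partial f(y)\}.$$

*The point $x$ is $(\delta,\varepsilon)$-stationary if $\partial_\delta f(x)$ contains a vector of norm at most $\varepsilon$.*

## 3 RCG with inverse retraction for Lipschitz functions

Fix retractions $R^{\rm fw}$ and $R^{\rm bw}$. Let $B_y(x)\in T_y\mathcal M$ equal $(R_y^{\rm bw})^{-1}(x)$ on a neighborhood of the diagonal. Elsewhere its values are arbitrary.

At $x_k$ we hold a subgradient $g_k\in\partial f(x_k)$ and a direction $\xi_k$ with $a_k:=-\langle g_k,\xi_k\rangle>0$. Following [29], we set

$$x_{k+1}=R^{\rm fw}_{x_k}(\alpha_k\xi_k),\qquad \eta_k=-\alpha_k^{-1}B_{x_{k+1}}(x_k),\qquad s_k=\min\left\{1,\frac{\|\xi_k\|}{\|\eta_k\|}\right\}, \tag{3}$$

with $s_k=1$ if $\eta_k=0$. At a kink, $a_k>0$ does not imply descent. As in [26], we therefore also allow a null step $\alpha_k=0$, for which $\eta_k:=\xi_k$. We write $\ell_k=\|\alpha_k\xi_k\|$.

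We treat both methods together. For FR, let $\omega(z)=|z|$ and $0<c_1<c_2<\frac12$. For DY, let $\omega(z)=\max\{-z,0\}$ and $0<c_1<c_2<1$. The line search returns $\alpha_k\ge0$ and $g_{k+1}\in\partial f(x_{k+1})$ satisfying

$$f(x_{k+1})\le f(x_k)-c_1\alpha_ka_k \tag{4}$$

and at least one of

$$\omega(\langle g_{k+1},\eta_k\rangle)\le c_2a_k, \tag{5}$$

$$\omega\big(\langle g_{k+1},\mathrm DR^{\rm fw}_{x_k}(\alpha_k\xi_k)[\xi_k]\rangle\big)\le c_2a_k. \tag{6}$$

Condition (5) is the modified curvature condition of [29], without the extra upper bound imposed there for DY. Condition (6) is the standard Riemannian one. Both are strong for FR and weak for DY.

Let $b_k=\langle g_{k+1},s_k\eta_k\rangle$, and fix a damping parameter $\gamma\ge0$. The next direction is given by

$$\theta_k=\frac{a_k}{\max\{a_k,\ \omega(b_k)/c_2\}+\gamma\alpha_k\|\xi_k\|^2}\in(0,1], \tag{7}$$

$$\xi_{k+1}=-g_{k+1}+\beta_k\theta_ks_k\eta_k, \tag{8}$$

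where $\beta_k$ is one of

$$\beta_k^{\rm FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta_k^{\rm DY}=\frac{\|g_{k+1}\|^2}{a_k+\theta_kb_k}. \tag{9}$$

**Algorithm 1:** RCG with inverse retraction for Lipschitz functions

> **Input:** $c_1$, $c_2$, $\gamma\ge0$, $x_0\in\mathcal M$, and $0\neq g_0\in\partial f(x_0)$. Set $\xi_0=-g_0$.
>
> **for** $k=0,1,2,\dots$ **do**
>
> 1. Find $\alpha_k\ge0$ and $g_{k+1}\in\partial f(x_{k+1})$ satisfying (4) and either (5) or (6).
> 2. If $g_{k+1}=0$, stop.
> 3. Compute $\xi_{k+1}$ from (7)–(9).

If $\gamma=0$ and (5) holds, then $\theta_k=1$. Hence every run considered in [29, Theorems 4 and 5] is a run of Algorithm 1. In the *Euclidean setting*, where $\mathcal M$ is a Euclidean space, $R_x^{\rm fw}(v)=x+v$, and $B_y(x)=x-y$, the choice $\gamma=0$ gives the classical FR and DY methods.

Scaling factors smaller than $s_k$ are permitted in Sato's smooth framework [23]. For Euclidean DY, the term with $\gamma$ replaces $g_{k+1}-g_k$ by $g_{k+1}-g_k+\gamma(x_{k+1}-x_k)$. This is the secant modification of Li and Fukushima [16], which has been used in smooth CG methods [28].

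The next proposition, a local variant of [29, Proposition 1], is all we need from the retractions.

**Proposition 1** *Let $K\subset\mathcal M$ be compact. There are $r>0$ and $C\ge0$, depending only on $K$, the metric, $R^{\rm fw}$, and $B$, with the following property. If $x_k\in K$ and $\ell_k\le r$, then $\operatorname{dist}(x_k,x_{k+1})\le2\ell_k$, the transport $P_k=P^{x_{k+1}\leftarrow x_k}$ is defined, and*

$$\|s_k\eta_k-P_k\xi_k\|\le C\ell_k\|\xi_k\|,\qquad \|\mathrm DR^{\rm fw}_{x_k}(\alpha_k\xi_k)[\xi_k]-P_k\xi_k\|\le C\ell_k\|\xi_k\|. \tag{10}$$

*Moreover, the closed $2r$-neighborhood of $K$ is compact.*

**Proof** Put $y=R_x^{\rm fw}(v)$ and consider the three vectors

$$\exp_x^{-1}(y),\qquad -P^{x\leftarrow y}B_y(x),\qquad P^{x\leftarrow y}\mathrm DR_x^{\rm fw}(v)[v].$$

They are smooth in $(x,v)$ near the zero section. In coordinates, $y=x+v+O(|v|^2)$ and $B_y(x)=x-y+O(|x-y|^2)$. Thus each vector vanishes at $v=0$, and its derivative in $v$ there is the identity. By Taylor's theorem and compactness, each differs from $v$ by at most $C\|v\|^2$ for $x\in K$ and $\|v\|\le r$. Decrease $r$ so that $Cr\le1$, $2r$ is less than the injectivity radius on $K$, and the last assertion holds.

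For $\alpha_k>0$, take $v=\alpha_k\xi_k$. This gives the distance bound and (10) with $\eta_k$ in place of $s_k\eta_k$. Now $s_k\eta_k$ is the projection of $\eta_k$ onto the ball of radius $\|\xi_k\|$ about the origin. This ball contains $P_k\xi_k$, so projecting does not increase the distance to $P_k\xi_k$. The case $\alpha_k=0$ is trivial. □

## 4 Global convergence

We use two assumptions.

**Assumption 1** *The function $f$ is locally Lipschitz and bounded below.*

**Assumption 2** *The iterates lie in a compact set $K\subset\mathcal M$.*

We write $\Delta=f(x_0)-\inf f$ and $G=\max\{\|g\|:g\in\partial f(x),\ x\in K\}$, and take $r$ and $C$ from Proposition 1. If Algorithm 1 stops, it has found a stationary point. Statements about limits refer to runs that do not stop, and finite estimates refer to indices with $g_k\ne0$.

**Remark 1** By (4), Assumption 2 holds whenever $\{x:f(x)\le f(x_0)\}$ is compact, and so on every compact manifold. It is weaker than the sufficient condition given in [29, Remark 2] for Assumption 4 of that paper. Smooth problems without compactness are treated in Proposition 4.

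### 4.1 Normalized directions and existence of step lengths

Define

$$\begin{aligned}
&\text{FR:}&&\lambda_k=\|g_k\|^{-2},&&m_1=\tfrac{1-2c_2}{1-c_2},&&m_2=\tfrac1{1-c_2},&&q=\tfrac{1+c_2}{1-c_2};\\
&\text{DY:}&&\lambda_k=a_k^{-1},&&m_1=1,&&m_2=1,&&q=1+c_2.
\end{aligned}$$

In both cases, put

$$u_k=\lambda_k\xi_k,\qquad \tilde u_k=\lambda_ks_k\eta_k,\qquad U_k=\|u_k\|,\qquad t_k=\frac{\alpha_k}{\lambda_k},\qquad \Lambda_k=\sum_{i=0}^k\lambda_i.$$

Then $\|\tilde u_k\|\le U_k$, $\ell_k=t_kU_k$, and $U_0^2=\lambda_0=\|g_0\|^{-2}$. The next lemma adapts the computations of Al-Baali [2] and Dai and Yuan [8], which use no smoothness.

**Lemma 1** *The formulae (9) are well defined, $a_k>0$, and*

$$m_1\le\lambda_ka_k\le m_2,\qquad \lambda_k\|g_k\|^2\ge1-c_2, \tag{11}$$

$$u_{k+1}=\theta_k\tilde u_k-\lambda_{k+1}g_{k+1}, \tag{12}$$

$$U_{k+1}^2\le\theta_k^2U_k^2+\min\{q\lambda_{k+1},\ m_2^2\|g_{k+1}\|^{-2}\}. \tag{13}$$

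**Proof** For $k=0$, we have $a_0>0$ and (11). Suppose these hold for $k$. By (7) and (8),

$$\omega(\theta_kb_k)\le c_2a_k,\qquad a_{k+1}=\|g_{k+1}\|^2-\beta_k\theta_kb_k.$$

For FR, it follows that $\lambda_{k+1}a_{k+1}=1-\lambda_k\theta_kb_k\in[1-c_2m_2,1+c_2m_2]=[m_1,m_2]$. For DY, we have $a_k+\theta_kb_k\ge(1-c_2)a_k>0$. Hence $a_{k+1}=\beta_ka_k>0$ and $\lambda_{k+1}\|g_{k+1}\|^2=1+\theta_kb_k/a_k\ge1-c_2$. This completes the induction.

In both cases $\beta_k=\lambda_k/\lambda_{k+1}$, which gives (12). Squaring $u_{k+1}+\lambda_{k+1}g_{k+1}=\theta_k\tilde u_k$ and using (11), we obtain

$$U_{k+1}^2\le\theta_k^2U_k^2+\lambda_{k+1}\big(2m_2-\lambda_{k+1}\|g_{k+1}\|^2\big).$$

The bracket is at most $q$. As a quadratic in $\lambda_{k+1}$, the last term has maximum $m_2^2\|g_{k+1}\|^{-2}$. □

Under Assumption 1, conditions (4) and (11) give

$$f(x_k)-f(x_{k+1})\ge c_1m_1t_k,\qquad \sum_kt_k\le\bar t:=\frac{\Delta}{c_1m_1}. \tag{14}$$

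Summing (13), and using (11) with Assumption 2, we also have

$$U_k^2+\sum_{i<k}(1-\theta_i^2)U_i^2\le q\Lambda_k,\qquad \Lambda_k\ge\frac{(1-c_2)(k+1)}{G^2}. \tag{15}$$

We turn to the existence of step lengths. For condition (5), it is proved in [29, Proposition 2] under additional hypotheses. Some such hypothesis is necessary.

**Example 1** On the unit sphere, let both retractions be the QR retraction $(x+v)/\|x+v\|$. Its inverse is $B_y(x)=x/\langle x,y\rangle-y$ for $\langle x,y\rangle>0$. Let $f$ be the first coordinate, and let $x_0=(\cos\vartheta_0,\sin\vartheta_0,0,\dots,0)$ with $0<\vartheta_0\le\pi/4$. Then $\|\xi_0\|=\sin\vartheta_0$ and $a_0=\sin^2\vartheta_0$.

A step $\alpha_0$ increases the polar angle by $\vartheta=\arctan(\alpha_0\sin\vartheta_0)<\pi/2$. Since $\|B_{x_1}(x_0)\|=\tan\vartheta$, we have $\|\eta_0\|=\sin\vartheta_0$. As $\vartheta_0\le\vartheta_0+\vartheta\le\pi-\vartheta_0$,

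$$\langle g_1,\eta_0\rangle=-\sin(\vartheta_0+\vartheta)\sin\vartheta_0\le-a_0.$$

So no step satisfies (5), for any $c_2<1$.

Admitting (6) removes this obstruction.

**Proposition 2** *Under Assumption 1, a pair $(\alpha_k,g_{k+1})$ satisfying (4) and (6) exists at every iteration. If $f$ is differentiable at $x_k$ and $g_k=\nabla f(x_k)$, one can take $\alpha_k>0$.*

**Proof** The function $\psi(\alpha)=f(R^{\rm fw}_{x_k}(\alpha\xi_k))-f(x_k)+c_1a_k\alpha$ tends to $\infty$ as $\alpha\to\infty$. Let $\alpha_k$ minimize it on $[0,\infty)$. Then (4) holds. We find $g_{k+1}$ for which the inner product in (6) equals $-c_1a_k$.

If $\alpha_k>0$, this follows from $0\in\partial\psi(\alpha_k)$ and (2). If $\alpha_k=0$, then $\max\partial\psi(0)\ge0$, so some $g\in\partial f(x_k)$ has $\langle g,\xi_k\rangle\ge-c_1a_k$. Since $\langle g_k,\xi_k\rangle=-a_k$, a convex combination of $g$ and $g_k$ gives equality. In the differentiable case $\psi'(0)<0$, so $\alpha_k>0$. □

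**Lemma 2** *Suppose Assumptions 1 and 2 hold. Let $\kappa=0$ if every step satisfies (5), and $\kappa=G\max\{2C,1/r\}$ otherwise. With $\Gamma=(\gamma+\kappa/c_2)/m_1$,*

$$1+\frac{\gamma}{m_2}\ell_kU_k\le\frac1{\theta_k}\le1+\Gamma\ell_kU_k,\qquad\text{and hence}\qquad 1-\theta_k\le\Gamma t_kU_k^2. \tag{16}$$

**Proof** We claim that $\omega(b_k)\le c_2a_k+\kappa\ell_k\|\xi_k\|$. Under (5), this follows from $s_k\le1$. Under (6) with $\ell_k\le r$, it follows from (10), since $\omega$ is 1-Lipschitz. In the remaining case $\ell_k>r$, and $\omega(b_k)\le G\|\xi_k\|\le G\ell_k\|\xi_k\|/r$. Now use (7), (11), and the identity $\ell_k\|\xi_k\|/a_k=\ell_kU_k/(\lambda_ka_k)$. □

### 4.2 A substitute for Zoutendijk's theorem

By (12), $u_k$ accumulates subgradients of total weight $\Lambda_k$, yet its norm is only $O(\sqrt{\Lambda_k})$. The subgradients must therefore cancel. We detect the cancellation by pairing $u_k$ with slowly varying vectors. For one fixed vector, this is Novikoff's perceptron argument [19]. Comparison vectors also appear in the regret analyses of [7, 21].

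**Definition 2** *Let $H>0$. A finite or infinite sequence $V_k\in T_{x_k}\mathcal M$, $k=0,1,\dots$, is an $H$-test sequence if $\|V_k\|\le1$ and*

$$\langle\tilde u_k,V_{k+1}\rangle\ge\langle u_k,V_k\rangle-H\ell_kU_k. \tag{17}$$

*For such a sequence we write $W_k=\langle u_k,V_k\rangle$ and $e_k=-\langle g_k,V_k\rangle$.*

**Lemma 3** *Suppose Assumption 2 holds, $\|V_k\|\le1$, and $0<r'\le r$. If $\|V_{k+1}-P_kV_k\|\le L\ell_k$ whenever $\ell_k\le r'$, then (17) holds with $H=\max\{L+C,2/r'\}$. In particular, $\{V(x_k)\}$ is a test sequence for every smooth vector field $V$ with $\|V\|\le1$ on $K$.*

**Proof** If $\ell_k\le r'$, then (10) gives $\|\tilde u_k-P_ku_k\|\le C\ell_kU_k$. Therefore

$$\langle\tilde u_k,V_{k+1}\rangle\ge\langle P_ku_k,V_{k+1}\rangle-C\ell_kU_k\ge\langle u_k,V_k\rangle-(L+C)\ell_kU_k.$$

If $\ell_k>r'$, the two inner products in (17) differ by at most $2U_k\le2\ell_kU_k/r'$. For a smooth field, take $r'=r$, and let $L$ be twice a bound for its covariant derivative on the $2r$-neighborhood of $K$. □

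Long steps are thus controlled by $\|\tilde u_k\|\le U_k$ alone. This is why no global relation between the retractions is needed.

By (12) and (17), every test sequence satisfies

$$W_0=\lambda_0e_0,\qquad W_{k+1}\ge\theta_k(W_k-H\ell_kU_k)+\lambda_{k+1}e_{k+1}. \tag{18}$$

**Proposition 3** *Suppose Assumptions 1 and 2 hold. Every $H$-test sequence satisfies*

$$\sum_{i=0}^k\lambda_ie_i\le U_k+H\sum_{i<k}t_iU_i^2+\sum_{i<k}(1-\theta_i)U_i, \tag{19}$$

*and the right-hand side is $o(\Lambda_k)$ as $k\to\infty$.*

**Proof** Since $W_i\le U_i$ and $\ell_i=t_iU_i$, inequality (18) gives

$$\lambda_{i+1}e_{i+1}\le W_{i+1}-W_i+Ht_iU_i^2+(1-\theta_i)U_i.$$

Summing proves (19). By (15), $\Lambda_k\to\infty$ and $U_k\le\sqrt{q\Lambda_k}=o(\Lambda_k)$. For every fixed $j$,

$$\sum_{i<k}t_iU_i^2\le q\bar t\Lambda_j+q\Lambda_k\sum_{i>j}t_i.$$

Divide by $\Lambda_k$, let $k\to\infty$, and then let $j\to\infty$. By (14), this sum is $o(\Lambda_k)$.

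Finally, fix $Z>0$. If $U_i\le Z$, then $(1-\theta_i)U_i\le\Gamma Z^3t_i$ by (16). Otherwise, $(1-\theta_i)U_i\le(1-\theta_i^2)U_i^2/Z$. By (14) and (15),

$$\sum_{i<k}(1-\theta_i)U_i\le\Gamma Z^3\bar t+\frac{q\Lambda_k}{Z}.$$

As $Z$ is arbitrary, this sum is $o(\Lambda_k)$ too. □

### 4.3 Global convergence of the Fletcher–Reeves and Dai–Yuan methods

We apply Proposition 3 to pseudo-gradient fields, a standard tool of nonsmooth critical point theory [5].

**Lemma 4** *Let $f$ be locally Lipschitz and $z\notin\mathcal S$. There are $\varepsilon>0$, an open neighborhood $N_z$ of $z$, and a smooth vector field $V$ with $\|V\|\le1$ such that, for all $x\in\mathcal M$ and $g\in\partial f(x)$,*

$$\langle g,V(x)\rangle\le0,\qquad\text{and}\qquad\langle g,V(x)\rangle\le-\varepsilon\ \text{ if }x\in N_z.$$

**Proof** Let $p\ne0$ be the shortest vector in $\partial f(z)$, and let $\varepsilon=\|p\|/2$. Extend $-p/\|p\|$ to a smooth unit field $X$ near $z$. Then $\langle g,X(z)\rangle\le-2\varepsilon$ for $g\in\partial f(z)$. Since $\partial f$ is locally bounded with closed graph, $\langle g,X(x)\rangle\le-\varepsilon$ for all $x$ in a neighborhood of $z$ and all $g\in\partial f(x)$. Multiply $X$ by a smooth $[0,1]$-valued function that is supported in this neighborhood and equals 1 near $z$. □

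We can now state the main theorem. Its weighted formulation is in the spirit of the occupation measures used for the subgradient method in [4].

**Theorem 1** *Let $\{x_k\}$ be generated by Algorithm 1 with either formula in (9) and any $\gamma\ge0$. Suppose Assumptions 1 and 2 hold. Then, for every open set $N\supset\mathcal S$,*

$$\lim_{k\to\infty}\frac1{\Lambda_k}\sum_{i\le k,\ x_i\notin N}\lambda_i=0. \tag{20}$$

*In particular, $\{x_k\}$ has a stationary accumulation point. If $f$ is $C^1$, then $\liminf_k\|\nabla f(x_k)\|=0$.*

**Proof** Let $z\in K\setminus N$, and take $\varepsilon$, $N_z$, and $V$ from Lemma 4. By Lemma 3, $\{V(x_k)\}$ is a test sequence. All $e_i$ are nonnegative, so Proposition 3 yields

$$\varepsilon\sum_{i\le k,\ x_i\in N_z}\lambda_i\le\sum_{i\le k}\lambda_ie_i=o(\Lambda_k).$$

Finitely many sets $N_z$ cover the compact set $K\setminus N$. This proves (20).

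Suppose the compact set of accumulation points is disjoint from $\mathcal S$. It then has a compact neighborhood disjoint from $\mathcal S$, and this neighborhood contains all but finitely many iterates. Let $N$ be its complement. Since $\Lambda_k\to\infty$, the quotient in (20) tends to 1, a contradiction. The last assertion follows from the continuity of $\nabla f$. □

### 4.4 Stationarity of all accumulation points

For $\gamma>0$, the next lemma keeps $u_k$ bounded away from the stationary set.

**Lemma 5** *Suppose Assumptions 1 and 2 hold and $\gamma>0$. Given an $H$-test sequence and $\varepsilon>0$, put*

$$\rho=\frac q\varepsilon,\qquad Q=\frac{2\rho Hm_2}{\gamma},\qquad A=2\sqrt{\rho^2+Q},\qquad E_k=\sqrt{U_k^2-2\rho W_k+\rho^2+Q}.$$

*Then $|E_k-U_k|\le A/2$. If $e_{k+1}\ge\varepsilon$, then*

$$E_{k+1}^2+q\lambda_{k+1}\le\big(\theta_kE_k+(1-\theta_k)A\big)^2. \tag{21}$$

**Proof** Let $F(\theta)$ be the norm of

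$$\Big(\theta u_k-\rho V_k,\ \sqrt{\rho^2(1-\|V_k\|^2)+Q}\Big)\in T_{x_k}\mathcal M\times\mathbb R.$$

Then $F$ is convex, $F\ge\sqrt Q$, $F(0)=A/2$, and $F(1)=E_k$. The triangle inequality gives $|E_k-U_k|\le A/2$.

By (16), $\theta_k\ell_kU_k\le(1-\theta_k)m_2/\gamma$. Combining this with (13), (18), and $\rho e_{k+1}\ge q$, we obtain

$$\begin{aligned}
E_{k+1}^2+q\lambda_{k+1}&\le F(\theta_k)^2+2\rho H\theta_k\ell_kU_k\\
&\le F(\theta_k)^2+(1-\theta_k)Q\le\Big(F(\theta_k)+\tfrac12(1-\theta_k)\sqrt Q\Big)^2.
\end{aligned}$$

Since $F(\theta_k)\le\theta_kE_k+(1-\theta_k)A/2$ and $\sqrt Q\le A$, inequality (21) follows. □

**Theorem 2** *In the setting of Theorem 1, let $\gamma>0$. Then every accumulation point of $\{x_k\}$ is stationary. If $f$ is $C^1$, then $\lim_k\|\nabla f(x_k)\|=0$.*

**Proof** Suppose $z\notin\mathcal S$ is an accumulation point. Take $\varepsilon$, $N_z$, and $V$ from Lemma 4, and apply Lemma 5 to $\{V(x_k)\}$. Write $d_k=\operatorname{dist}(x_k,z)$. Choose $d\in(0,r]$ so that the closed ball of radius $6d$ about $z$ lies in $N_z$. This ball contains no stationary point, so $d_k>6d$ infinitely often by Theorem 1. For $j<k$,

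$$\operatorname{dist}(x_j,x_k)\ge2d\quad\Longrightarrow\quad\sum_{i=j}^{k-1}\ell_i\ge d, \tag{22}$$

because either some $\ell_i$ exceeds $r$, or Proposition 1 applies to every step.

Fix $j_0$ with $d_{j_0}>6d$. Let $k>j_0$ satisfy $d_k\le4d$, and let $j<k$ be the last index with $d_j>6d$. Put $Y_i=\max\{E_i-A,0\}\le U_i$. For $j\le i<k$ we have $x_{i+1}\in N_z$, so (21) gives $Y_{i+1}\le\theta_iY_i$. If $Y_k>0$, then $Y_j,\dots,Y_k$ are all positive, and (16) gives

$$\frac1{Y_{i+1}}\ge\frac1{Y_i}+\frac{\gamma\ell_iU_i}{m_2Y_i}\ge\frac1{Y_i}+\frac{\gamma\ell_i}{m_2}.$$

Summing and using (22), we get $Y_k\le m_2/(\gamma d)$. This bound also holds if $Y_k=0$. Hence $U_k\le m_2/(\gamma d)+3A/2$ for all such $k$. Since $\ell_k=t_kU_k$, it follows from (14) that

$$\sum_{k:\ d_k\le4d}\ell_k<\infty.$$

On the other hand, $d_j\le2d$ infinitely often. Let $k$ be the first index after such a $j$ with $d_k>4d$. By (22), the indices $j,\dots,k-1$ contribute at least $d$ to the last sum. There are infinitely many disjoint blocks of this kind, which is a contradiction. The assertion for $C^1$ functions follows by compactness. □

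## 5 Convergence rates

### 5.1 Lipschitz functions

**Theorem 3** *Suppose Assumptions 1 and 2 hold and $\gamma>0$. There is $\delta_0>0$, depending only on $K$, the metric, $R^{\rm fw}$, and $B$, with the following property. If $0<\delta\le\delta_0$, $\varepsilon>0$, and none of $x_0,\dots,x_n$ is $(\delta,\varepsilon)$-stationary, then*

$$n+1\le cG^2\left(\frac{\nu}{\varepsilon^2}+\frac{(\gamma+\kappa)\Delta\,\nu^2}{\varepsilon^4}\right),\qquad \nu=1+\frac{\varepsilon}{\gamma\delta}. \tag{23}$$

*Here $c$ depends only on $c_1$ and $c_2$, and $\kappa$ is as in Lemma 2.*

**Proof** By smoothness and compactness, there are $\delta_1>0$ and $C_1\ge0$ with the following property. For every $x\in K$ and unit vector $v\in T_x\mathcal M$, the field $y\mapsto P^{y\leftarrow x}v$ is smooth on the closed ball of radius $2\delta_1$ about $x$, and its covariant derivative has norm at most $C_1$ there. Choose $0<\delta_0\le\min\{\delta_1,r\}$ with $(C+2C_1)\delta_0\le1$.

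We first construct a test sequence with $e_k\ge\varepsilon$ for all $k\le n$. Let $p_j$ be the shortest vector in $\partial_\delta f(x_j)$, and let $X_j(y)=-P^{y\leftarrow x_j}p_j/\|p_j\|$. Since $\|p_j\|>\varepsilon$,

$$\langle g,X_j(y)\rangle\le-\varepsilon\quad\text{whenever }\operatorname{dist}(x_j,y)\le\delta\text{ and }g\in\partial f(y).$$

We average these fields over the most recent part of the path. Put $h=\delta/2$ and $\sigma_k=\sum_{i<k}\ell_i$. Let $I_0=(-\infty,0]$ and $I_j=(\sigma_{j-1},\sigma_j]$ for $1\le j\le n$. With $|\cdot|$ denoting the length of an interval, define

$$w_{kj}=h^{-1}\big|I_j\cap(\sigma_k-h,\sigma_k]\big|,\qquad V_k=\sum_{j:\,w_{kj}>0}w_{kj}X_j(x_k).$$

Then $\sum_jw_{kj}=1$ and $\sum_j|w_{k+1,j}-w_{kj}|\le2\ell_k/h$. If $w_{kj}>0$, then $j\le k$ and $\sigma_k-\sigma_j<h\le r$, so $\operatorname{dist}(x_j,x_k)\le\delta$ by Proposition 1. Hence $V_k$ is well defined, $\|V_k\|\le1$, and $e_k\ge\varepsilon$.

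Let $\ell_k\le h$. If $w_{kj}>0$, the geodesic from $x_k$ to $x_{k+1}$ stays within distance $2\delta$ of $x_j$, so $\|X_j(x_{k+1})-P_kX_j(x_k)\|\le2C_1\ell_k$. Separating the common weights $\min\{w_{kj},w_{k+1,j}\}$ from the rest gives

$$\|V_{k+1}-P_kV_k\|\le(2C_1+4/\delta)\ell_k.$$

By Lemma 3 with $r'=h$, the vectors $V_0,\dots,V_n$ form an $H$-test sequence with $H=5/\delta$.

We now apply Lemma 5, in which

$$A^2=\frac{4q^2}{\varepsilon^2}+\frac{40qm_2}{\gamma\delta\varepsilon}.$$

Since $U_0^2=\lambda_0$ and $\rho W_0\ge q\lambda_0$, we have $E_0^2+q\lambda_0\le A^2$. By (21) and induction, $E_k\le A$, and so $U_k\le3A/2$ for $k\le n$. Convexity of the square in (21), together with (16), gives

$$E_{k+1}^2+q\lambda_{k+1}\le E_k^2+(1-\theta_k)A^2\le E_k^2+\tfrac94\Gamma A^4t_k.$$

Summing yields $q\Lambda_n\le A^2+\frac94\Gamma\bar tA^4$. The lower bound for $\Lambda_n$ in (15) now gives (23). □

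**Remark 2** For any fixed $\gamma>0$, an $(\varepsilon,\varepsilon)$-stationary point is reached in $O(\varepsilon^{-4})$ iterations. For $\gamma=\varepsilon/\delta$, the bound is

$$O\big(G^2(\varepsilon^{-2}+\Delta\delta^{-1}\varepsilon^{-3}+\kappa\Delta\varepsilon^{-4})\big).$$

For small $\delta$ and $\varepsilon$, this is $O(\delta^{-1}\varepsilon^{-3})$ if $\delta\le\varepsilon$ or $\kappa=0$. The same order is known for methods designed for Goldstein stationarity, in Euclidean space [7, 13, 27] and, with randomization, on embedded manifolds [21]. Note that (23) counts iterations, each containing one line search. It does not bound the number of function evaluations.

### 5.2 Geodesically convex functions

The next result concerns the recursion of [29] itself, with $\theta_k\equiv1$. For comparison, the non-asymptotic FR bound of [9] assumes smoothness, strong convexity, and exact line searches.

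**Theorem 4** *Let $\mathcal M$ be a Hadamard manifold, and let $f$ be geodesically convex with minimizer $x_*$. Suppose Assumptions 1 and 2 hold, $\gamma=0$, and every step satisfies (5). Let $D>0$ bound $\operatorname{dist}(\cdot,x_*)$ on $K$. There is $\tau\in(0,\frac12)$, depending on $f$ only through $K$ and $x_*$, such that*

$$f(x_k)-f(x_*)\le\left(\Delta+\frac{2\tau}{1-2\tau}\sqrt{\frac q{1-c_2}}\,GD\right)(k+1)^{-\tau}. \tag{24}$$

*In the Euclidean setting one can take $\tau=c_1m_1/q$, which equals $c_1/(1+c_2)$ for DY.*

**Proof** The field $V(x)=\exp_x^{-1}(x_*)/D$ is smooth. By Lemma 3, it gives an $H$-test sequence, and we may assume $H\ge1/D$. In the Euclidean setting, $V_{k+1}-V_k=-t_ku_k/D$, so $H=1/D$ is admissible. Put $\tau=c_1m_1/(qDH)$. Then $\tau\le c_1m_1/q<\frac12$.

Let $\Delta_k=f(x_k)-f(x_*)$. By convexity, $f(x_*)\ge f(x)+\langle g,\exp_x^{-1}(x_*)\rangle$ for $g=\nabla f(x)$ at every point of differentiability. Taking limits and convex combinations extends this to all $g\in\partial f(x)$. Thus $De_k\ge\Delta_k$.

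Put $\Phi_k=\sum_{i\le k}\lambda_i\Delta_i$. Since $\theta_i=1$, inequalities (19), (14), and (15) give

$$\Phi_k\le D\sqrt{q\Lambda_k}+\frac1\tau\sum_{i<k}(\Delta_i-\Delta_{i+1})\Lambda_i=D\sqrt{q\Lambda_k}+\frac{\Phi_k-\Delta_k\Lambda_k}{\tau}.$$

Equivalently, $\Delta_k\le(1-\tau)\Phi_k/\Lambda_k+\tau D\sqrt{q/\Lambda_k}$.

Let $\Phi$ be the piecewise linear function with $\Phi(0)=0$ and $\Phi(\Lambda_k)=\Phi_k$. Its slopes $\Delta_k$ are nonincreasing, so $\Phi(z)/z$ is nonincreasing. Hence, away from the break points,

$$\Phi'(z)\le(1-\tau)\frac{\Phi(z)}z+\tau D\sqrt{\frac qz},\qquad\text{that is,}\qquad\big(z^{\tau-1}\Phi(z)\big)'\le\tau D\sqrt q\,z^{\tau-3/2}.$$

Integrating from $z_0=(1-c_2)/G^2\le\lambda_0$ to $\Lambda_k$, we obtain

$$\Delta_k\le\frac{\Phi_k}{\Lambda_k}\le\left(\frac{z_0}{\Lambda_k}\right)^{\tau}\left(\Delta+\frac{2\tau}{1-2\tau}D\sqrt{\frac q{z_0}}\right).$$

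Since $\Lambda_k\ge(k+1)z_0$, this proves (24). □

As $c_1\to1$, the Euclidean DY exponent tends to $\frac12$, although the constant in (24) grows. The value $\frac12$ is the optimal dimension-free exponent for subgradient oracles [18].

### 5.3 Smooth functions without compactness

Theorems 4 and 5 of [29] also allow iterates that leave every compact set. In that situation, the classical argument applies to Algorithm 1 with condition (6). It needs neither the gradient bound nor the retraction bound of [29, Assumptions 2 and 4]. The Lipschitz-type hypothesis below follows from [29, Assumption 3].

**Proposition 4** *Let $f$ be $C^1$ and bounded below, and let every step satisfy (6). Suppose that, for some $L>0$, the functions $\phi_k(\alpha)=f(R^{\rm fw}_{x_k}(\alpha\xi_k))$ satisfy $\phi_k'(\alpha_k)-\phi_k'(0)\le L\alpha_k\|\xi_k\|^2$. Then $\liminf_k\|g_k\|=0$. If $\gamma>0$, then $\min_{i\le k}\|g_i\|^2=O(1/k)$.*

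**Proof** By (6), $L\alpha_k\|\xi_k\|^2\ge(1-c_2)a_k$. Hence $\theta_k\le\bar\theta:=(1+\gamma(1-c_2)/L)^{-1}$ and $Lt_kU_k^2\ge(1-c_2)m_1$. By (14), $\sum_kU_k^{-2}<\infty$.

Let $\varepsilon_k=\min_{i\le k}\|g_i\|>0$. By (13), $U_i^2\le m_2^2\varepsilon_k^{-2}\sum_{j=0}^i\bar\theta^{2j}$ for $i\le k$. Therefore $\varepsilon_k^2\sum_{i\le k}(i+1)^{-1}$ is bounded, and $\varepsilon_k\to0$. If $\gamma>0$, then $\bar\theta<1$, and $(k+1)\varepsilon_k^2$ is bounded. □

## 6 Implementation details

For DY, step lengths can be found by the usual bracketing search, whose behavior on nonsmooth functions was studied by Lewis and Overton [14]. Write $c(\alpha)=R^{\rm fw}_{x_k}(\alpha\xi_k)$ and $\phi=f\circ c$. As in [13, 27], suppose that at each trial point we can compute $g\in\partial f(c(\alpha))$ with $\langle g,\dot c(\alpha)\rangle\ge\phi'_+(\alpha)$, where $\phi'_+$ is the right derivative.

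Start with $[\alpha^-,\alpha^+]=[0,\infty]$, and try $\alpha=0$ and then $\alpha=1$. If (4) fails, set $\alpha^+=\alpha$. If (4) holds and (6) fails, set $\alpha^-=\alpha$. If both hold, accept. Each later trial is $2\alpha^-$ while $\alpha^+=\infty$, and the midpoint of the bracket afterwards.

**Proposition 5** *If Assumption 1 holds and $\phi$ is semialgebraic, this search terminates.*

**Proof** Let $\psi$ be as in the proof of Proposition 2, and suppose the search does not terminate. Since $\psi\to\infty$, the endpoint $\alpha^+$ becomes finite. From then on, $\psi(\alpha^-)\le0<\psi(\alpha^+)$ and $\psi'_+(\alpha^-)<0$. The brackets shrink to a point $\alpha^*$ with $\psi(\alpha^*)=0$.

If $\alpha^-=\alpha^*$ at some stage, then $\psi<0$ just to the right of $\alpha^*$, contradicting $\psi(\alpha^+)>0$. Otherwise, $\alpha^-$ approaches $\alpha^*$ strictly from the left. A semialgebraic function is constant or strictly monotone on some interval ending at $\alpha^*$. As $\psi'_+(\alpha^-)<0$, the function $\psi$ is strictly decreasing there. Then eventually $\psi(\alpha^-)>0$, again a contradiction. □

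On the Stiefel manifold, Assumptions 1 and 2 hold for every locally Lipschitz $f$. One may combine the QR retraction with the inverse orthographic retraction used in [29],

$$B_Y(X)=X-\tfrac12Y(Y^\top X+X^\top Y).$$

Theorems 1–3 then apply from every starting point. The QR retraction is semialgebraic, so Proposition 5 covers every locally Lipschitz semialgebraic objective, such as a polynomial plus an $\ell_1$ penalty. On the fixed-rank manifold, Assumption 2 is a real restriction: the iterates must be bounded and stay away from matrices of lower rank.

## 7 Conclusions

The FR and DY methods with inverse retraction converge globally on locally Lipschitz functions, for any pair of retractions, provided the iterates stay in a compact set. The proof replaces Zoutendijk's theorem by an estimate against test vectors and needs no lower bound on step lengths. The factor (7) allows line search conditions that can always be met. With $\gamma>0$, it also makes every accumulation point stationary and gives polynomial iteration complexity.

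We have not tested the methods numerically. The practical choice of $\gamma$, bounds on the cost of the line search, and the sharpness of the exponent in Theorem 4 remain to be studied.
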